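\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gain}{{\rm Gain}}
\newcommand{\Info}{{\rm Info}}

\begin{document}
\title{Disparities and Bayesian Non-Parametrics:\\ Which Generalized Posteriors Come from a Hierarchical Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized posterior replaces the log likelihood by $-nw$ times a discrepancy between the data and a parametric model. We determine when this is the log marginal likelihood of a hierarchical model in which the data are drawn from a random distribution centered on the parametric one. The answer is a critical learning rate $w^*$, given by an information inequality for martingales. Above $w^*$, no such model exists, even if errors of order $e^{o(n)}$ are allowed. Below $w^*$, for smooth discrepancies on a compact sample space, a tilted Dirichlet process reproduces the generalized posterior with relative error tending to zero, uniformly over all data sets. For additive losses, $w^*$ is the constant in the central condition of learning theory. A disparity can be represented in every multinomial model exactly when its residual adjustment function has slope at most $1/w$. The Hellinger likelihood, at its usual scaling, cannot be represented in any regular model. The negative exponential likelihood can, and it gives a hierarchical model that is robust, efficient and calibrated.
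\end{abstract}

\section{Introduction}

This paper determines when a posterior built from a discrepancy is an ordinary posterior in a hierarchical model. Many robust procedures take the form
\begin{equation}\label{eq:gen}
\pi_n(d\theta)\propto \exp\{-nwD_\theta(\Pn)\}\,\pi(d\theta),
\end{equation}
where $\Pn$ is the empirical distribution, $D_\theta$ measures lack of fit to a model distribution $F_\theta$, and $w>0$ is a learning rate. Formula (\ref{eq:gen}) is not derived by conditioning, so it is unclear whose beliefs it describes. \citet{WH13} argued that disparities belong in a hierarchy with a non-parametric middle level. We write such a hierarchy as
\begin{equation}\label{eq:hier}
\theta\sim\pi,\qquad G\mid\theta\sim\Pi_n(\cdot\mid\theta),\qquad X_1,\ldots,X_n\mid G\ \mbox{ i.i.d. from } G .
\end{equation}
Our question is which posteriors (\ref{eq:gen}) arise from (\ref{eq:hier}).

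Unless stated otherwise, the sample space $\mathcal X$ is a compact metric space, and $\mathscr P$ is the set of probability measures on it, with a metric for weak convergence. The parameter set $\Theta\subset\mathbb R^d$ is open, each $F_\theta$ has support $\mathcal X$, and the maps $\theta\mapsto F_\theta$ and $(P,\theta)\mapsto D_\theta(P)$ are continuous. We write $P\psi=\int\psi\,dP$, $K(P,Q)$ for the Kullback--Leibler divergence, $D_H(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $H$ for Shannon entropy. We call the sequence of kernels $\Pi_n$ a \emph{layer}. It is \emph{centered} if, for each $\theta$, $G\to F_\theta$ in $\Pi_n(\cdot\mid\theta)$-probability; this ensures that $\theta$ has the same meaning in (\ref{eq:gen}) and (\ref{eq:hier}). The law of the data given $\theta$ is $M_{n,\theta}=\int G^n\,\Pi_n(dG\mid\theta)$.

\begin{definition}
Consider centered layers and measures $\nu_n$, free of $\theta$, for which
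\begin{equation}\label{eq:rep}
M_{n,\theta}(dx)=\exp\{-nwD_\theta(\Pn)+r_n(x,\theta)\}\,\nu_n(dx).
\end{equation}
We call $wD$ \emph{weakly Bayesian} if they can be chosen with $r_n=o(n)$, and \emph{strongly Bayesian} if they can be chosen with $r_n=o(1)$. In both cases the bound is uniform over $x\in\mathcal X^n$ and over compact sets of $\theta$.
\end{definition}

In the strong case, the posteriors from (\ref{eq:gen}) and (\ref{eq:hier}) have density ratio $1+o(1)$, uniformly over all data sets and all priors on a given compact set. In the weak case their log odds agree to leading order.

Minimum Hellinger distance estimation is due to \citet{Beran77}, and was extended to other disparities by \citet{Lindsay94} and \citet{BSV97}. \citet{HV14} used disparities as likelihoods. \citet{WH13} averaged the resulting posterior over a non-parametric posterior for the density, and \citet{WH18} and \citet{WWSWB24} study related combinations of parametric and non-parametric Bayesian models. Other instances of (\ref{eq:gen}) use moment conditions \citep{CH03}, additive losses \citep{BHW16}, general divergences \citep{JSH18} and maximum mean discrepancy \citep{CA20}.

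Bayesian derivations are known in particular cases. \citet{Schennach05} obtained exponentially tilted empirical likelihood from a limit of non-parametric priors. \citet{AM22} obtained the moment quasi-posterior as a limit of Bayes rules in a Gaussian limit experiment. \citet{MD19} approximately recovered power posteriors by conditioning on a neighborhood of the data. In general, \citet{MT26} show that a loss-based posterior is an ordinary posterior exactly when the scaled loss is a negative log likelihood plus a function of the data. This leaves open which discrepancies are of that form for some hierarchical model. We know of no earlier necessary and sufficient condition for this.

We define a number $w^*\in[0,\infty]$ from $D$ and the model, and prove that
\[
wD\mbox{ is weakly Bayesian if and only if } w\le w^*,
\]
and that, for smooth $D$,
\[
wD\mbox{ is strongly Bayesian whenever } w<w^* .
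\]
Section 2 defines $w^*$ and proves necessity. Section 3 constructs the hierarchical models. Section 4 applies the criterion to the Hellinger likelihood on the real line, to general disparities and to additive losses. Section 5 gives a model that is both robust and efficient. Three technical lemmas are in the Appendix.

\section{The critical learning rate}

A \emph{scheme} is a process $(P_t,\theta_t)_{t=0}^m$ adapted to a filtration on a finite probability space, where $(P_0,\theta_0)$ is not random and $(P_t)$ is a martingale of probability measures. We regard it as a finite tree whose branches have positive probability, and put
\[
\Gain=E\sum_{t=1}^m\{D_{\theta_{t-1}}(P_t)-D_{\theta_t}(P_t)\},\qquad
\Info=E\sum_{t=1}^mK(P_t,P_{t-1})=EK(P_m,P_0).
\]
One may think of an observer who receives signals about a single draw from $P_0$, so that $P_t$ is its conditional law, and who revises a parameter value after each signal. Then $\Gain$ is the total improvement in fit, and $\Info$ is the mutual information between the draw and the signals. Define
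\begin{equation}\label{eq:wstar}
w^*=\inf\left\{\frac{\Info}{\Gain}:\ \mbox{schemes with } P_0=F_{\theta_0}\mbox{ and }\Gain>0\right\},
\end{equation}
with $\inf\emptyset=\infty$. Like the posterior (\ref{eq:gen}), this number is unchanged when a function of $P$ alone is added to $D$.

The definition has a dual form. Call a function $u$ on $\mathscr P$ \emph{$v$-semiconcave} if
\[
\sum_j\lambda_ju(P^j)\le u(P)+v\sum_j\lambda_jK(P^j,P)
\]
for every finite mixture $P=\sum_j\lambda_jP^j$ with positive weights. For differentiable $u$ this is smoothness relative to entropy, in the sense of \citet{BBT17}. A \emph{potential} for $wD$ is a function $c:\mathscr P\to(-\infty,\infty]$ such that each $V_\theta=wD_\theta+c$ is non-negative, is $1$-semiconcave, and vanishes at $F_\theta$. The construction in the next lemma follows those of \citet{Rock66} and \citet{Burk84}.

\begin{lemma}\label{lem:pot}
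A potential for $wD$ exists if and only if $w\le w^*$.
\end{lemma}

{\sc Proof.} Let $c$ be a potential. Along a scheme with $P_0=F_{\theta_0}$, all values $c(P_t)$ are finite by semiconcavity, and
\[
w\,\Gain=E\sum_{t=1}^m\{V_{\theta_{t-1}}(P_t)-V_{\theta_{t-1}}(P_{t-1})\}-EV_{\theta_m}(P_m)\le\Info .
\]

Conversely, let $w\le w^*$, and let $V_\theta(P)$ be the supremum of $w\,\Gain-\Info$ over schemes started at $(P,\theta)$. Then $V_\theta\ge0$ and $V_\theta(F_\theta)=0$. A first step that changes only the parameter gives $V_\theta\ge wD_\theta-wD_{\theta'}+V_{\theta'}$. By symmetry, $c=V_\theta-wD_\theta$ does not depend on $\theta$. A first step that splits $P$ into the $P^j$ and keeps $\theta$ gives $V_\theta(P)\ge\sum_j\lambda_j\{V_\theta(P^j)-K(P^j,P)\}$. $\Box$\\

We prove necessity in a form that also covers kernel density estimates. In the next theorem $\mathcal X$ is any measurable space. Fix a scheme with $P_0=F_{\theta_0}$, and a layer. Let $\mathcal A_n$ be partitions of $\mathcal X$ into $k_n=o(n)$ cells, and write $\|P-Q\|_n=\sum_{A\in\mathcal A_n}|P(A)-Q(A)|$. Let $D_n(x,\theta)$ be functions of the data. We assume:
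\begin{itemize}
\item[A1] $\|\Pn-F_{\theta_0}\|_n\to0$ in $M_{n,\theta_0}$-probability.
\item[A2] For each $P$ and $\theta$ occurring in the scheme, $\sup_{n,x}|D_n(x,\theta)|<\infty$. Moreover, for each $\epsilon>0$ there is a $\delta>0$ such that $|D_n(x,\theta)-D_\theta(P)|\le\epsilon$ whenever $n\ge1/\delta$ and $\|\Pn-P\|_n\le\delta$.
\end{itemize}

\begin{theorem}\label{thm:nec}
Assume A1 and A2. If $M_{n,\theta}(dx)=\exp\{-nwD_n(x,\theta)+o(n)\}\nu_n(dx)$, uniformly in $x$ for each $\theta$, then $w\,\Gain\le\Info$.
\end{theorem}

The proof starts from the log-convexity of mixtures, which is classical; see \citet{Shaked80}, and \citet{LST07} for the related question of extending exchangeable laws.

{\sc Proof.} The \emph{type} of a data set is its vector of cell frequencies. For a probability vector $q$ on $\mathcal A_n$ let
\[
L_\theta(q)=\frac1n\log\int\prod_AG(A)^{nq_A}\,\Pi_n(dG\mid\theta),
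\]
with $0^0=1$. By H\"older's inequality $L_\theta$ is convex, and $L_\theta\le-H$. A type $q$ has $M_{n,\theta}$-probability
\[
\binom n{nq}e^{nL_\theta(q)}\le e^{n\{H(q)+L_\theta(q)\}}.
\]
There are $e^{o(n)}$ types. Hence A1 gives types $q_0=q_0^{(n)}$ with
\begin{equation}\label{eq:start}
\|q_0-P_0\|_n\to0,\qquad L_{\theta_0}(q_0)\ge-H(q_0)-o(1).
\end{equation}
Now compare the probabilities of one type under two parameter values. If $L_\theta(q)$ is finite, then $L_{\theta'}(q)-L_\theta(q)$ is bounded, and by A2
\begin{equation}\label{eq:switch}
L_{\theta'}(q)-L_\theta(q)\to w\{D_\theta(P)-D_{\theta'}(P)\}\quad\mbox{as }n\to\infty,\ \|q-P\|_n\to0.
\end{equation}

We next imitate the scheme by a martingale of types. Suppose that the current node has value $P$, that its children have values $P^j$ and probabilities $\lambda_j$, and that the current type is $q$. Put $s_j(A)=\lambda_jP^j(A)/P(A)$, or $s_j(A)=\lambda_j$ if $P(A)=0$. Move to child $j$ with probability $\lambda_j'=\sum_Aq_As_j(A)$, and put $\bar q_A=q_As_j(A)/\lambda_j'$. The next type $q'$ is that of $n$ independent draws from $\bar q$.

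The conditional mean of $q'$ is $q$. The chi-square bound gives
\[
H(\bar q)-E\{H(q')\mid\bar q\}=E\{K(q',\bar q)\mid\bar q\}\le k_n/n.
\]
Also $\|\lambda_j'\bar q-\lambda_jP^j\|_n\le\|q-P\|_n$. By Pinsker's inequality and induction, the law of the path converges to its law in the scheme, and the successive types satisfy $\|q_t-P_t\|_n\to0$ in probability.

The expected loss of entropy in passing from $q$ to $\bar q$ is the mutual information
\[
H(\lambda')-\sum_Aq_AH(s(A)).
\]
It is bounded by the logarithm of the number of children. Replacing $q$ by $P$ changes it by an amount that tends to zero with $\|q-P\|_n$. After that replacement it is at most $\sum_j\lambda_jK(P^j,P)$, by the data processing inequality. Therefore
\begin{equation}\label{eq:ent}
H(q_0)-EH(q_m)\le\Info+o(1).
\end{equation}

By convexity all the values $L_\theta(q_t)$ are finite, and by (\ref{eq:switch})
\[
EL_{\theta_{t-1}}(q_{t-1})\le EL_{\theta_{t-1}}(q_t)
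=EL_{\theta_t}(q_t)-wE\{D_{\theta_{t-1}}(P_t)-D_{\theta_t}(P_t)\}+o(1).
\]
Sum over $t$, and use (\ref{eq:start}) and $L_{\theta_m}\le-H$. This gives $w\,\Gain\le H(q_0)-EH(q_m)+o(1)$, and (\ref{eq:ent}) completes the proof. $\Box$

\begin{corollary}\label{cor:nec}
If $wD$ is weakly Bayesian, then $w\le w^*$.
\end{corollary}

{\sc Proof.} Use partitions with $F_{\theta_0}$-null boundaries whose mesh tends to zero slowly enough. Centering gives A1, and continuity of $D$ gives A2. $\Box$

\section{Hierarchical Models}

We first show that the condition is sufficient, using random histograms.

\begin{theorem}\label{thm:weak}
$wD$ is weakly Bayesian if and only if $w\le w^*$.
\end{theorem}

{\sc Proof.} Necessity is Corollary \ref{cor:nec}. Let $w\le w^*$ and take $V_\theta$ from Lemma \ref{lem:pot}. Fix a compact $\Theta_0\subset\Theta$ and $\epsilon>0$. Rounding $\theta$ to a fine finite net changes $wD_\theta$ and $F_\theta$ by at most $\epsilon$, so we may suppose that $\Theta_0$ is finite. Partition $\mathcal X$ into $k$ cells with non-empty interiors. Take the cells so small that two measures with the same cell probabilities are within $\epsilon$ of each other, as are their values of $wD_\theta$. Define
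\[
\ell_\theta(p)=-H(p)-\inf\{V_\theta(P):P\mbox{ has cell probabilities }p\}.
\]
A mixture $p=\sum_j\lambda_jp^j$ lifts to $P^j=\sum_Ap^j_AP(\cdot\mid A)$, for which $\sum_j\lambda_jK(P^j,P)=H(p)-\sum_j\lambda_jH(p^j)$. Thus $\ell_\theta$ is convex. We have $\ell_\theta\le-H$, with equality at the vector $f$ of cell probabilities of $F_\theta$. Since $f$ is interior, $\ell_\theta$ is finite everywhere. A supporting plane of $\ell_\theta$ at $f$ also supports $-H$ there, so $\ell_\theta(p)\ge\sum_Ap_A\log f_A$.

For each type $q$, take a supporting plane of $\ell_\theta$ at $q$ within the face of the simplex that has $q$ in its relative interior. This gives numbers $g_{q,A}\ge0$, zero when $q_A=0$, such that $\prod_Ag_{q,A}^{np_A}\le e^{n\ell_\theta(p)}$ for all $p$, with equality at $q$. Regard $g_q$ and $f$ as measures on $\mathcal X$, by spreading the mass of each cell according to a fixed distribution on that cell.

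Put $N=(n+1)^k$. At data of type $p$, the measure $S=\sum_qg_q^n$ has density between $e^{n\ell_\theta(p)}$ and $Ne^{n\ell_\theta(p)}$. Its total mass $|S|$ is at most $N^2$. With $\delta_n=1/(nN^2)$, the probability measure
\[
M_{n,\theta}=\delta_nS+(1-\delta_n|S|)f^n
\]
is a mixture of i.i.d.\ laws. Its mixing measure gives mass at least $1-1/n$ to $f$, and its density lies between $\delta_ne^{n\ell_\theta(p)}$ and $2e^{n\ell_\theta(p)}$.

Fix $\theta_*\in\Theta_0$. The difference $\ell_\theta(p)-\ell_{\theta_*}(p)$ is within $2\epsilon$ of $wD_{\theta_*}(\Pn)-wD_\theta(\Pn)$. Hence, including the rounding error, (\ref{eq:rep}) holds on $\Theta_0$ with $\nu_n=e^{nwD_{\theta_*}(\Pn)}M_{n,\theta_*}$ and $|r_n|\le3n\epsilon+O(\log n)$. Outside $\Theta_0$ use the layer of $\theta_*$. Finally let $\Theta_0\uparrow\Theta$ and $\epsilon\downarrow0$ slowly with $n$. $\Box$\\

An error of $o(n)$ says nothing about the shape of the posterior on the scale $n^{-1/2}$. To reduce it to $o(1)$ we need some smoothness.

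Let $\kappa$ be a continuous map from $\mathcal X$ into a separable Hilbert space. Call $u(P)=U(P\kappa)$ \emph{smooth} if $U$ is $C^2$ near the compact convex set $\{P\kappa:P\in\mathscr P\}$. We allow finitely many further continuous functions to be appended to $\kappa$. The influence function of $u$ is $u'_P(x)=\langle\nabla U(P\kappa),\kappa(x)-P\kappa\rangle$, and we write $\nabla^2u(P)=\nabla^2U(P\kappa)$. Our assumptions are:
\begin{itemize}
\item[(B1)] $D_\theta(P)=\Phi(P\kappa,\theta)$, where $\Phi$ is $C^3$ near $\{P\kappa:P\in\mathscr P\}\times\Theta$.
\item[(B2)] For each $\eta$, the map $\theta\mapsto D_\theta(F_\eta)$ has a unique minimum at $\eta$, with positive definite Hessian.
\item[(B3)] The influence function of $P\mapsto\nabla_\theta D_\theta(P)$ at $F_\theta$ has a non-singular covariance matrix under $F_\theta$.
\end{itemize}
Condition (B1) covers smooth functions of averages $Pg_\theta$, whenever all $\theta$-derivatives of $g_\theta(x)$ are jointly continuous. To see this, take $\kappa(x)$ to be the function $\theta\mapsto g_\theta(x)$ in a weighted Sobolev space of high order.

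\begin{theorem}\label{thm:strong}
Under (B1)--(B3), $wD$ is strongly Bayesian for every $w<w^*$.
\end{theorem}

We describe the layer before giving the proof. For smooth $u$ let
\[
\Lambda_P(u)=\sup\left\{\frac{d^2}{ds^2}u((1+s\xi)P)\Big|_{s=0}:\ \xi\mbox{ bounded},\ P\xi=0,\ P\xi^2\le1\right\}.
\]
If $\Sigma_P$ is the covariance operator of $\kappa$, then $\Lambda_P(u)=\sup_{\|y\|\le1}\langle y,\Sigma_P^{1/2}\nabla^2u(P)\Sigma_P^{1/2}y\rangle$. The map $P\mapsto\Sigma_P$ is continuous in trace norm, so $\Lambda_P(u)$ is continuous in $P$. It is also sublinear in $u$. If $\Lambda_P(u)\le v$ for all $P$, then Taylor's formula along $Q_s=Q+s(P-Q)$ gives
\begin{equation}\label{eq:breg}
B_u(P,Q):=u(P)-u(Q)-Pu'_Q\le v\int_0^1(1-s)\int\frac{(dP-dQ)^2}{dQ_s}\,ds=vK(P,Q).
\end{equation}

Suppose that the $V_\theta$ are smooth and that $\Lambda_P(V_\theta)\le v<1$ for all $P$. Define
\begin{gather*}
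G_\theta(Q)=\frac{e^{-V'_{\theta,Q}}\,Q}{Qe^{-V'_{\theta,Q}}},\qquad
J_\theta(Q)=V_\theta(Q)-\log Qe^{-V'_{\theta,Q}},\\
a_\theta(Q)=\det\{1-\Sigma_Q\nabla^2V_\theta(Q)\}^{1/2}.
\end{gather*}
The Fredholm determinant is positive and continuous. Let $\mathscr D_\alpha$ be a Dirichlet process whose base measure $\alpha$ has full support, and let $b>0$ be continuous on $\mathscr P$. The layer is
\begin{equation}\label{eq:layer}
Q\sim\frac{b(Q)a_\theta(Q)e^{-nJ_\theta(Q)}}{Z_n(\theta;b)}\,\mathscr D_\alpha(dQ),\qquad G=G_\theta(Q),
\end{equation}
where $Z_n(\theta;b)=\int b\,a_\theta e^{-nJ_\theta}d\mathscr D_\alpha$. It is an exponential modification of a non-parametric prior, as suggested by \citet{WH13}, but the exponent is $J$ and not $D$. With $G=G_\theta(Q)$, inequality (\ref{eq:breg}) gives
\begin{equation}\label{eq:J}
J_\theta(Q)=V_\theta(G)-B_{V_\theta}(G,Q)+K(G,Q)\ge V_\theta(G)+(1-v)K(G,Q).
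\end{equation}
Put $\nu_n^\alpha=\int Q^n\mathscr D_\alpha(dQ)$. Lemma \ref{lem:lap} in the Appendix shows that, uniformly,
\begin{equation}\label{eq:lap}
M_{n,\theta}(dx)=\{1+o(1)\}\,Z_n(\theta;b)^{-1}\,b(\Pn)\,e^{-nV_\theta(\Pn)}\,\nu_n^\alpha(dx).
\end{equation}
It remains to find a smooth potential, and to make $Z_n$ asymptotically free of $\theta$.\\

{\sc Proof of Theorem \ref{thm:strong}.} Rescale $D$ so that $w=1<w^*$. Fix $\epsilon>0$ and compact sets $\Theta_0\subset{\rm int}\,\Theta_1$, $\Theta_1\subset\Theta$. Let $\mathscr F_0=\{F_\theta:\theta\in\Theta_0\}$ and
\[
c_0(P)=-\min_{\theta\in\Theta_1}D_\theta(P),
\]
and let $T(P)$ be the minimizer. By (B1)--(B3) and the implicit function theorem, $\mathscr F_0$ has an open neighborhood $\mathscr U$ on whose closure the following hold. The minimizer is unique and interior, $T$ and $c_0$ are smooth, $T'_P$ has a non-singular covariance under $P$, the measure $P$ is within $\epsilon$ of $F_{T(P)}$, and
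\begin{equation}\label{eq:quad}
|\theta-T(P)|^2\le C\{D_\theta(P)+c_0(P)\},\qquad\theta\in\Theta_1.
\end{equation}

Lemma \ref{lem:smooth} provides a smooth $c\ge c_0$ such that $V_\theta=D_\theta+c$ has $\Lambda_P(V_\theta)\le v<1$ on $\mathscr P\times\Theta_1$. Moreover, $c=c_0$ on an open set $\mathscr V\supset\mathscr F_0$, and $c-c_0$ is bounded away from zero outside a compact set $\mathscr U_0\subset\mathscr U$. We use these $V_\theta$ in (\ref{eq:layer}).

Let $\mathscr U_1\subset\mathscr U$ be a compact neighborhood of $\mathscr U_0$, and let $\theta\in\Theta_1$. Suppose that $J_\theta(Q)\le\delta$ for a small constant $\delta$. Then (\ref{eq:J}) forces $G\in\mathscr U_0$. By Pinsker's inequality the segment from $G$ to $Q$ lies in $\mathscr U_1$, and $|T(G)-T(Q)|^2\le CK(G,Q)$. With (\ref{eq:quad}) we obtain
\begin{equation}\label{eq:Jlow}
J_\theta(Q)\le\delta\quad\Longrightarrow\quad Q\in\mathscr U_1\ \mbox{ and }\ |\theta-T(Q)|^2\le CJ_\theta(Q).
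\end{equation}
By Lemma \ref{lem:fib}, $\mathscr D_\alpha=\int m_y\,dy$ on $\mathscr U_1$, where the measures $m_y$ are carried by $\{T=y\}$, have bounded mass, and are weakly continuous in $y$. Thus (\ref{eq:Jlow}) gives $n^{d/2}Z_n(\theta;1)\le C$ on $\Theta_0$.

For $Q\in\mathscr V$, both $V_\theta(Q)$ and $V'_{\theta,Q}$ vanish at $\theta=T(Q)$, the latter by the envelope theorem. So the non-negative function $\theta\mapsto J_\theta(Q)$ vanishes there. By (B1),
\[
J_\theta(Q)=\tfrac12\{\theta-T(Q)\}^T\Omega(Q)\{\theta-T(Q)\}+o(|\theta-T(Q)|^2),
\]
uniformly on compact subsets of $\mathscr V$. The matrix $\Omega$ is continuous, and it is positive definite by (\ref{eq:Jlow}).

Let $b_0\ge0$ be continuous, positive on $\mathscr F_0$ and compactly supported in $\mathscr V$. If $\theta_n\to\theta$ in $\Theta_0$, then (\ref{eq:Jlow}) and dominated convergence give
\begin{align*}
n^{d/2}Z_n(\theta_n;b_0)&=\iint b_0\,a_{\theta_n}e^{-nJ_{\theta_n}}\,dm_{\theta_n+u/\sqrt n}\,du\\
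&\to\iint b_0\,a_\theta\,e^{-u^T\Omega u/2}\,dm_\theta\,du=:z(\theta).
\end{align*}
Hence the convergence is uniform on $\Theta_0$, and $z$ is continuous. It is positive because $F_\theta$ lies in the support of $m_\theta$. Extend $z$ to a positive continuous function on $\mathbb R^d$, and replace $b_0$ by $b_0/z(T)$. Since $m_\theta$ is carried by $\{T=\theta\}$, the limit becomes $1$.

Now take $b=b_0+\epsilon'$, with $\epsilon'>0$ so small that $|\log\{n^{d/2}Z_n(\theta;b)\}|\le\epsilon$ on $\Theta_0$ for large $n$. By (\ref{eq:lap}), equation (\ref{eq:rep}) holds on $\Theta_0$ with
\[
\nu_n=n^{d/2}b(\Pn)e^{-nc(\Pn)}\nu_n^\alpha,\qquad |r_n|\le\epsilon+o(1).
\]
Since $Z_n$ is of order $n^{-d/2}$, we have $J_\theta(Q)\to0$ in probability under (\ref{eq:layer}), uniformly on $\Theta_0$. By (\ref{eq:J}) and (\ref{eq:quad}), $G$ is then within $2\epsilon$ of $F_\theta$ with probability tending to one. Letting $\Theta_0\uparrow\Theta$ and $\epsilon\downarrow0$ slowly, as in Theorem \ref{thm:weak}, completes the proof. $\Box$

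\begin{remark}
Under (B1)--(B3), $w^*>0$ once $\Theta$ is replaced by a relatively compact open subset. Thus every smooth generalized posterior is strongly Bayesian there at small learning rates. Indeed, let $\chi:\mathscr P\to[0,1]$ be smooth, equal to one on $\mathscr F_0$ and supported in $\mathscr U$, and put $c=\chi c_0+(1-\chi)\max c_0$. Then $\Lambda_P(D_\theta+c)\le C$. By (\ref{eq:breg}), $c/C$ is a potential for $D/C$ on the interior of $\Theta_0$.
\end{remark}

\section{Disparities and loss functions}

We begin with the Hellinger likelihood $\exp\{-2nD_H(\hat g_n,f_\theta)\}$ of \citet{HV14}. The factor $2$ is the one that gives calibrated credible sets. Here $\mathcal X=\mathbb R$, the model has positive densities $f_\theta$, and $\hat g_n$ is a kernel estimate whose kernel is a probability density $\omega$ and whose bandwidth satisfies $h_n\to0$ and $nh_n\to\infty$. We assume:
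\begin{itemize}
\item[(C1)] The model contains a family indexed by an open interval, with positive Fisher information $I(\theta)$, in which $l_\theta=\log f_\theta$ is $C^2$ in $\theta$ and
\[
\int\sup_\theta f_\theta\cdot\sup_\theta(1+\dot l_\theta^4+\ddot l_\theta^2)\,dx<\infty.
\]
\end{itemize}

\begin{theorem}\label{thm:hel}
Under (C1),
\[
w_0:=\inf_{\eta,\theta}\frac{I(\eta)}{\int\dot l_\eta^2\sqrt{f_\eta f_\theta}\,dx}<1 .
\]
If $w>w_0$, and in particular if $w=1$, no layer centered in Hellinger distance satisfies
\[
M_{n,\theta}(dx)=\exp\{-2nwD_H(\hat g_n,f_\theta)+o(n)\}\,\nu_n(dx)
\]
uniformly in $x$ for each $\theta$.
\end{theorem}

{\sc Proof.} Suppose that such a layer exists. Let $\mathcal A_n$ consist of equal intervals of length at most $\delta_nh_n$ covering $[-R_n,R_n]$, together with the complement. We can take $\delta_n\to0$ and $R_n\to\infty$ so slowly that $k_n=o(n)$. Given $G$, we have $E\|\Pn-G\|_n\le(k_n/n)^{1/2}$, so A1 holds. If $P$ has density $p$, then
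\[
\|\hat g_n-\omega_{h_n}*p\|_1\le\|\Pn-P\|_n+2\sup_{|u|\le\delta_n}\|\omega(\cdot-u)-\omega\|_1+2P(|X|>R_n),
\]
and $\omega_{h_n}*p\to p$ in $L_1$. So A2 holds with $D_\theta(P)=2D_H(P,F_\theta)$.

Let $\xi$ be bounded with $F_\eta\xi=0$. Start at $(F_\eta,\eta)$, move to $(F_\eta,\theta)$, and then move to $((1\pm s\xi)F_\eta,\eta\pm s)$ with equal probabilities. Condition (C1) implies differentiability in quadratic mean, so as $s\to0$
\begin{align*}
\Gain&=\frac{s^2}2\left\{\int\xi^2\sqrt{f_\eta f_\theta}\,dx-F_\eta(\xi-\dot l_\eta)^2\right\}+o(s^2),\\
\Info&=\frac{s^2}2F_\eta\xi^2+o(s^2).
\end{align*}
Apply Theorem \ref{thm:nec}, let $s\to0$, and then let $\xi$ run through centered truncations of $\dot l_\eta$. With $g_\eta(\theta)=\int\dot l_\eta^2\sqrt{f_\eta f_\theta}\,dx$, Fatou's lemma gives $wg_\eta(\theta)\le I(\eta)$. Hence $w\le w_0$.

Suppose now that $w_0\ge1$. Since $g_\eta(\eta)=I(\eta)$, each $g_\eta$ is then maximal at $\eta$. By (C1) we may differentiate under the integral, and $g_\eta'(\eta)=0$ gives $F_\eta\dot l_\eta^3=0$ for every $\eta$. Differentiating this identity in $\eta$ gives $3F_\eta\dot l_\eta^2\ddot l_\eta=-F_\eta\dot l_\eta^4$. Therefore
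\[
g_\eta''(\eta)=\tfrac12F_\eta\dot l_\eta^2\ddot l_\eta+\tfrac14F_\eta\dot l_\eta^4=\tfrac1{12}F_\eta\dot l_\eta^4>0,
\]
which is impossible at a maximum. $\Box$

\begin{remark}
For $N(\theta,1)$ we have $g_0(\theta)=e^{-\theta^2/8}(1+\theta^2/4)$, so no representation exists for $w>\sqrt e/2\approx0.82$. The same scheme shows that $w^*<1$ for $2D_H$ in every regular multinomial model.
\end{remark}

Next let $\mathcal X=\{1,\ldots,k\}$ with $k\ge3$, and consider a disparity
\[
D_\theta(p)=\sum_af_\theta(a)\,\phi\{p_a/f_\theta(a)\}.
\]
Here $\phi\ge0$ is convex, continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\phi(1)=0$.

\begin{theorem}\label{thm:disp}
$wD$ is weakly Bayesian for every model on $\mathcal X$ if and only if
\begin{equation}\label{eq:raf}
w\,t\phi''(t)\le1\quad\mbox{for all }t>0.
\end{equation}
\end{theorem}

{\sc Proof.} Under (\ref{eq:raf}) the function $t\log t-w\phi(t)$ is convex, and hence so is $-H-wD_\theta$. Thus $c=0$ is a potential.

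Conversely, let the model be the open simplex, and let $p=\sum_j\lambda_jp^j$ be a mixture of interior points. Use the scheme $(p,p)\to(p,f)\to(p^j,p^j)$. Corollary \ref{cor:nec} gives
\[
w\Big\{\sum_j\lambda_jD_f(p^j)-D_f(p)\Big\}\le H(p)-\sum_j\lambda_jH(p^j),
\]
so $-H-wD_f$ is convex on the open simplex. Given $t$, choose $f$ and $p$ with $p_1=p_2=tf_1=tf_2$. Differentiating twice in the direction $(1,-1,0,\ldots,0)$ gives (\ref{eq:raf}). $\Box$

\begin{remark}
The quantity $t\phi''(t)$ is the slope of the residual adjustment function of \citet{Lindsay94}. For power divergences it is a power of $t$. Among these, therefore, only the likelihood disparity satisfies (\ref{eq:raf}) for any $w>0$. Pearson's chi-square fails at outliers and Hellinger distance fails at inliers. The negative exponential disparity $\phi(t)=e^{1-t}+t-2$ has $t\phi''(t)=te^{1-t}\le1$, so it satisfies (\ref{eq:raf}) exactly up to the calibrated rate $w=1$. In general, if $w\phi''(1)=1$ and $\phi$ is $C^3$, then (\ref{eq:raf}) forces $(t\phi'')'(1)=0$. This is Lindsay's condition for second-order efficiency.
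\end{remark}

For additive losses, schemes with one step are enough.

\begin{theorem}\label{thm:add}
Let $D_\theta(P)=PS_\theta$, with $S_\theta(x)$ jointly continuous. Then $wD$ is weakly Bayesian if and only if
\begin{equation}\label{eq:central}
F_\theta\exp\{w(S_\theta-S_{\theta'})\}\le1\quad\mbox{for all }\theta,\theta'\in\Theta.
\end{equation}
\end{theorem}

{\sc Proof.} By the martingale property, $\Gain=EP_m(S_{\theta_0}-S_{\theta_m})$. The inequality $Pu\le K(P,F)+\log Fe^u$ shows that (\ref{eq:central}) implies $w\,\Gain\le\Info$.

Conversely, put $u=w(S_\theta-S_{\theta'})$ and $R=e^uF_\theta/F_\theta e^u$. From $(F_\theta,\theta)$, move to $(R,\theta')$ with small probability $s$, and otherwise to $((F_\theta-sR)/(1-s),\theta)$. Then $w\,\Gain-\Info=s\log F_\theta e^u+O(s^2)$. So (\ref{eq:central}) is equivalent to $w\le w^*$, and Theorem \ref{thm:weak} applies. $\Box$

\begin{remark}
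Inequality (\ref{eq:central}) is the central condition of \citet{vE15}, who introduced it to unify conditions for fast rates of learning, including mixability. Theorems \ref{thm:strong} and \ref{thm:add} show that it also decides whether a Gibbs posterior comes from a hierarchical model.
\end{remark}

\begin{remark}
Let $D_\theta(P)=\|Pg_\theta\|^2$, where $g_\theta$ takes values in a Hilbert space, $F_\theta g_\theta=0$ and $\|g_\theta(x)-g_\theta(y)\|\le\Delta$. By Pinsker's inequality $\|(P^j-P)g_\theta\|^2\le\Delta^2K(P^j,P)/2$. Hence $c=0$ is a potential at $w=2/\Delta^2$, and $w^*\ge2/\Delta^2$. This covers moment quasi-posteriors with a fixed weight matrix. It also gives $w^*\ge1$ for squared maximum mean discrepancy when the kernel takes values in $[0,1]$.
\end{remark}

\section{Robustness and efficiency properties}

The aim of \citet{WH13} was a complete Bayesian model with the robustness and efficiency of a disparity posterior. Generalized posteriors with both properties are known \citep{HV14,BB20}. We now show that the negative exponential posterior can be realized within (\ref{eq:hier}) with both properties intact.

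Let $\mathcal X=\mathbb R$. We assume:
\begin{itemize}
\item[(D1)] The densities $f_\theta$ are positive and distinct, the map $\theta\mapsto f_\theta^{1/2}$ is $C^1$ into $L_2$ with score $\dot l_\theta$, and the Fisher information $I(\theta)$ is non-singular.
\item[(D2)] The prior is supported on a closed ball $\Theta_0\subset\Theta$, on which it has a continuous positive density.
\end{itemize}
Let $\mathcal A_j$ consist of the dyadic intervals of length $2^{-j}$ in $[-j,j)$, together with the complement. Write $f^j_\theta$ for the cell probabilities of $F_\theta$, and $D^j_\theta(P)$ for the negative exponential disparity between those of $P$ and $f^j_\theta$.

\begin{theorem}\label{thm:ned}
Under (D1) and (D2) there are sequences $j_n\to\infty$ and $w_n\to1$, and a layer of random histograms centered in Hellinger distance on $\Theta_0$, with the following properties.
\begin{itemize}
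\item[(i)] $M_{n,\theta}(dx)=\exp\{-nw_nD^{j_n}_\theta(\Pn)+o(1)\}\nu_n(dx)$, uniformly in $x$ and $\theta\in\Theta_0$.
\item[(ii)] There is a constant $C$ such that, for every distribution $P$, every $\theta_0\in\Theta_0$ and every $n\ge2$, the posterior from (\ref{eq:hier}) satisfies
\[
E_P\int|\theta-\theta_0|^2\,\pi(d\theta\mid X_1,\ldots,X_n)\le C\left\{D_H(P,F_{\theta_0})+\frac{\log n}n\right\}.
\]
\item[(iii)] Let the data come from $F_{\theta_0}$, with $\theta_0$ interior, and put $\hat\theta_n=\theta_0+I(\theta_0)^{-1}\Pn\dot l_{\theta_0}$. The total variation distance between the posterior and $N(\hat\theta_n,\{nI(\theta_0)\}^{-1})$ tends to zero in probability, and the posterior mean is $\hat\theta_n+o_P(n^{-1/2})$.
\end{itemize}
\end{theorem}

{\sc Proof.} First fix $j$ and $w\in[1/2,1)$, and let $k$ be the number of cells. On the finite set of cells, $V_\theta=wD^j_\theta$ is smooth, and $\Lambda_p(V_\theta)\le w$ because $t\phi''(t)\le1$. Use the layer (\ref{eq:layer}) with $b=1$ and with $\alpha$ giving mass $1/2$ to each cell. Spread the mass of each bounded cell uniformly, and that of the last cell by a fixed positive density.

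By Stirling's formula, $\nu_n^\alpha$ gives an interior type $p$ the probability $\{C_k+o(1)\}n^{1-k}\prod_ap_a^{-1/2}$, locally uniformly. Near $f=f^j_\theta$ we have $D^j_\theta(p)=\sum_a(p_a-f_a)^2/(2f_a)+O(|p-f|^3)$. The corresponding Gaussian integral is $(2\pi/nw)^{(k-1)/2}\prod_af_a^{1/2}$. Integrating (\ref{eq:lap}) therefore gives
\[
Z_n(\theta;1)=\{C_k+o(1)\}(2\pi/nw)^{(k-1)/2},
\]
uniformly on $\Theta_0$. This proves (i) for fixed $j$ and $w$. By (\ref{eq:J}), the cell probabilities of $G$ converge to $f^j_\theta$ in probability, uniformly on $\Theta_0$.

The score of the grouped model is $\dot l^j_\theta=E_\theta(\dot l_\theta\mid\mathcal A_j)$. It converges to $\dot l_\theta$ in $L_2(F_\theta)$, so its information $I_j$ increases to $I$. For some $C$ and all large $j$,
\begin{equation}\label{eq:ident}
C^{-1}|\theta-\theta'|^2\le D_H(f^j_\theta,f^j_{\theta'})\le C|\theta-\theta'|^2,\qquad\theta,\theta'\in\Theta_0.
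\end{equation}
The upper bound follows from (D1). If the lower bound failed, then by monotonicity in $j$ there would be a convergent sequence of pairs along which $D_H(f^j_\theta,f^j_{\theta'})/|\theta-\theta'|^2\to0$ for every fixed $j$. Distinct limits would contradict identifiability. Equal limits would give a common null vector of all the $I_j$, contradicting non-singularity.

The ratio $\phi(t)/(\sqrt t-1)^2$ is bounded above and away from zero. So $D^j_\theta(\Pn)$ is comparable to $D_H(\hat p,f^j_\theta)$, with universal constants, where $\hat p$ is the type of the data. The posterior $\pi_n$ in (\ref{eq:gen}) minimizes $nw\int D^j_\theta(\Pn)\,d\rho+K(\rho,\pi)$ over probability measures $\rho$. Compare it with $\pi$ conditioned on $|\theta-\theta_0|\le n^{-1/2}$, and use (\ref{eq:ident}) and the triangle inequality. This gives
\[
\int|\theta-\theta_0|^2d\pi_n\le C\{D_H(\hat p,f^j_{\theta_0})+n^{-1}\log n\},
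\]
with $C$ free of $j$ and $w$. Furthermore, $E_PD_H(\hat p,f^j_{\theta_0})\le2D_H(P,F_{\theta_0})+2k/n$.

Under $F_{\theta_0}$, the quadratic expansion of $D^j$ gives
\[
n\{D^j_{\theta_0+u/\sqrt n}(\Pn)-D^j_{\theta_0}(\Pn)\}=-u^T\sqrt n\,\Pn\dot l^j_{\theta_0}+\tfrac12u^TI_j(\theta_0)u+o_P(1),
\]
locally uniformly in $u$. By (\ref{eq:ident}), the left side is at least $C^{-1}|u|^2-O_P(1)$ for all admissible $u$. Hence the $\pi_n$-density of $\sqrt n(\theta-\theta_0)$ differs from that of $N(I_j^{-1}\sqrt n\,\Pn\dot l^j_{\theta_0},(wI_j)^{-1})$ by $o_P(1)$ in $L_1((1+|u|)du)$. This holds uniformly for $\theta_0$ in compact subsets of the interior of $\Theta_0$.

Finally let $j_n\to\infty$ and $w_n\to1$ so slowly that all these uniform errors tend to zero and $k=O(\log n)$. Then (i) holds, and it transfers the bounds for $\pi_n$ to the posterior from (\ref{eq:hier}). This gives (ii), and (iii) follows because $\dot l^{j_n}_{\theta_0}\to\dot l_{\theta_0}$ in $L_2(F_{\theta_0})$. Centering follows because the histograms of $f_\theta$ converge to $f_\theta$ in $L_1$. $\Box$

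\section{Discussion}

The results give the learning rate a Bayesian meaning. For smooth $D$ and $w<w^*$, formula (\ref{eq:gen}) is asymptotically the posterior of an analyst who holds the prior $\pi$ and doubts the parametric model in a particular way, described by (\ref{eq:layer}). For $w>w^*$, no centered layer leads to these posterior odds. The criterion also separates disparities that are equivalent to first order. The Hellinger and negative exponential posteriors have the same normal limit under the model, but only the second is compatible with a hierarchy at the calibrated rate.

The results have several limits. Our layers depend on $n$, as does the prior of \citet{WH13}. We require one layer to work for all priors and all data sets; agreement in total variation for a single prior and a single sampling distribution is a weaker demand, which we have not characterized. We have not determined when the strong property holds at $w=w^*$ itself. Theorems \ref{thm:weak}, \ref{thm:strong} and \ref{thm:ned} use slowly varying sequences and give no rate of convergence. Extensions of Theorem \ref{thm:strong} to unbounded losses, fixed designs and random effects remain open.

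\section*{Appendix}

The first lemma is a Laplace approximation for the Dirichlet posterior. It is analogous to that of \citet{Bolt86} for sums of independent vectors.

\begin{lemma}\label{lem:lap}
Let $\theta$ range over a compact set. Suppose that the $V_\theta$ are smooth, that they and their first two derivatives are jointly continuous in $(P,\theta)$, and that $\Lambda_P(V_\theta)\le v<1$. Then the layer (\ref{eq:layer}) satisfies (\ref{eq:lap}), uniformly in $x$ and $\theta$.
\end{lemma}

{\sc Proof.} Write $B=B_{V_\theta}$. By the definitions,
\[
e^{-nJ_\theta(Q)}G_\theta(Q)^n(dx)=e^{-nV_\theta(\Pn)+nB(\Pn,Q)}Q^n(dx).
\]
By conjugacy, $Q^n(dx)\mathscr D_\alpha(dQ)=\nu_n^\alpha(dx)\mathscr D_{\alpha+n\Pn}(dQ)$. By compactness it suffices to consider sequences with $\Pn\to P$ and $\theta_n\to\theta$, and to show that for $Q\sim\mathscr D_{\alpha+n\Pn}$
\begin{equation}\label{eq:goal}
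E\,b(Q)a_{\theta_n}(Q)e^{nB(\Pn,Q)}\to b(P).
\end{equation}

Write $Q=(E_0Q_0+\sum_{i=1}^nE_i\delta_{x_i})/\sum_{i=0}^nE_i$, with independent $Q_0\sim\mathscr D_\alpha$, $E_0\sim{\rm Gamma}(|\alpha|)$ and standard exponential $E_1,\ldots,E_n$. Then $Q\to P$ in probability, and $\sqrt n(Q-\Pn)\kappa$ converges in law to $Z\sim N(0,\Sigma_P)$. Indeed, Lindeberg's theorem applies to finite-dimensional projections, and the remainders are uniformly small in mean square because $\kappa(\mathcal X)$ is compact. The variable in (\ref{eq:goal}) thus converges in law to $b(P)a_\theta(P)\exp\{\langle Z,\nabla^2V_\theta(P)Z\rangle/2\}$, whose mean is $b(P)$. It remains to prove uniform integrability.

Partition $\mathcal X$ into finitely many cells with non-empty interiors, on each of which $\kappa$ has diameter at most $r$. Let $p$ and $q$ be the cell probabilities of $\Pn$ and $Q$. Put $\bar Q=\sum_Aq_A\Pn(\cdot\mid A)$, using any point mass in $A$ when $p_A=0$. Let $\Delta_1=(\bar Q-\Pn)\kappa$ and $\Delta_2=(Q-\bar Q)\kappa$.

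We have $K(\Pn,\bar Q)=K(p,q)$, and $\|\Delta_1\|^2\le CK(p,q)$ by Pinsker's inequality. The gradient of $B(\Pn,Q)$ with respect to $Q\kappa$ is $\nabla^2V_\theta(Q)(Q-\Pn)\kappa$. Hence, by (\ref{eq:breg}), for fixed $v'\in(v,1)$,
\[
B(\Pn,Q)\le vK(p,q)+C(\|\Delta_1\|+\|\Delta_2\|)\|\Delta_2\|\le v'K(p,q)+C'\|\Delta_2\|^2,
\]
where $C'$ does not depend on the partition.

For $u<1$ and $N=np$, the Dirichlet integral gives
\[
Ee^{unK(p,q)}=\prod_Ap_A^{uN_A}\,\frac{{\rm Beta}(\alpha+(1-u)N)}{{\rm Beta}(\alpha+N)},
\]
where ${\rm Beta}$ is the multivariate beta function and $\alpha$ stands for its vector of cell masses. This is bounded in $N$, because $\Gamma(y+a)\asymp y^ye^{-y}(1+y)^{a-1/2}$ on $y\ge0$ for each $a>0$.

Next, $\Delta_2=Q\bar\kappa$, where $\bar\kappa$ is $\kappa$ centered within each cell at its mean under $\Pn(\cdot\mid A)$. Thus $\|\bar\kappa\|\le r$ and $\Pn\bar\kappa=0$. The conditional means of $Q\bar\kappa$ given $i$ further draws from $Q$ form a martingale that converges to $\Delta_2$. It starts within $r|\alpha|/n$ of zero, and its $i$th increment has norm at most $2r/(n+i)$. A Hilbert space martingale with increments bounded by $b_i$ moves a distance $t$ from its start with probability at most $2\exp(-t^2/2\sum b_i^2)$ \citep[Theorem 3.5]{Pin94}. Hence
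\[
\Pr(\|\Delta_2\|>t+r|\alpha|/n)\le2e^{-nt^2/(8r^2)}.
\]
For any given $C''$, we can therefore choose $r$ so that $Ee^{C''n\|\Delta_2\|^2}$ is bounded. H\"older's inequality now bounds $Ee^{\gamma nB(\Pn,Q)}$ for some $\gamma>1$. $\Box$\\

The remaining two lemmas use the notation in the proof of Theorem \ref{thm:strong}. The first combines infimal convolution, as in \citet{LL86}, with a logarithmic cutoff.

\begin{lemma}\label{lem:smooth}
Suppose that $1<w^*$. There are $v<1$, a smooth $c\ge c_0$, an open set $\mathscr V$ and a compact set $\mathscr U_0$, with $\mathscr F_0\subset\mathscr V\subset\mathscr U_0\subset\mathscr U$, such that:
\begin{itemize}
\item[(i)] $\Lambda_P(D_\theta+c)\le v$ for all $P\in\mathscr P$ and $\theta\in\Theta_1$;
\item[(ii)] $c=c_0$ on $\mathscr V$;
\item[(iii)] $c-c_0$ is bounded away from zero outside $\mathscr U_0$.
\end{itemize}
\end{lemma}

{\sc Proof.} Throughout, $\theta\in\Theta_1$.

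\emph{Step 1: a bounded potential.} Take a finite $w_1\in(1,w^*]$, and divide a potential for $w_1D$ by $w_1$. This gives $c_1\ge c_0$, with equality on $\mathscr F_0$, such that each $D_\theta+c_1$ is $v_0$-semiconcave, where $v_0=1/w_1<1$. For large $C_1$, each $D_\theta(P)-C_1\|P\kappa\|^2$ is concave. Semiconcavity is preserved by minima. Replacing $c_1(P)$ by its minimum with $C_2-C_1\|P\kappa\|^2$, for large $C_2$, we may therefore suppose that $c_1$ is bounded.

Fix $v_0<v_1<v<1$. For bounded $\xi$ with $P\xi=0$ and $P\xi^2\le1$, write
\[
\Delta_su(P,\xi)=u((1+s\xi)P)+u((1-s\xi)P)-2u(P).
\]
Since $(1+y)\log(1+y)+(1-y)\log(1-y)\le y^2+y^4$ for $|y|\le1$, semiconcavity gives
\begin{equation}\label{eq:sd}
\Delta_s(D_\theta+c_1)(P,\xi)\le v_0(s^2+s^4\|\xi\|_\infty^2).
\end{equation}
Because $c_0$ touches $c_1$ from below on $\mathscr F_0$, it follows that $\Lambda_P(D_\theta+c_0)\le v_0$ there. Shrink $\mathscr U$ so that $\Lambda_P(D_\theta+c_0)\le v_1$ on $\mathscr U$.

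\emph{Step 2: smoothing.} Let $(X,Y)$ couple $P$ and $Q$ with cost $E\|\kappa(X)-\kappa(Y)\|\le\tau\le1$, and put $\tilde\xi(Y)=E\{\xi(X)\mid Y\}$. Then $Q\tilde\xi^2\le1$ and $\|(P-Q)\kappa\|\le\tau$. By the Cauchy--Schwarz inequality, $\|P\xi\kappa-Q\tilde\xi\kappa\|\le C\tau^{1/2}$. By (B1), the second differences of $D_\theta$ at $(P,\xi)$ and at $(Q,\tilde\xi)$ differ by at most $Cs^2(\tau^{1/2}+s)$. So (\ref{eq:sd}) gives
\begin{equation}\label{eq:transfer}
\Delta_sD_\theta(P,\xi)+\Delta_sc_1(Q,\tilde\xi)\le s^2(v_0+C\tau^{1/2}+Cs+s^2\|\xi\|_\infty^2),
\end{equation}
where $C$ depends only on $\Phi$, $\kappa$ and $\Theta_1$.

Let $W(P,Q)$ be the least cost of a coupling, and put
\[
c_2(P)=\inf_Q\{c_1(Q)+\lambda W(P,Q)\}.
\]
This function is $\lambda$-Lipschitz for $W$. For large $\lambda$ so is $c_0$, and then $c_0\le c_2\le c_1$.

For $\sigma>0$, take a finite continuous partition of unity $(\chi_a)$ and points $y_a$ with $\|\kappa-\kappa(y_a)\|\le\sigma$ on the support of $\chi_a$. Let $R$ have a $C^\infty$ density with compact support in the open simplex, and put
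\[
N_RP=\sum_a\{(1-\sigma)P\chi_a+\sigma R_a\}\delta_{y_a},\qquad c_3(P)=Ec_2(N_RP).
\]
As a convolution, $c_3$ is a smooth function of the vector $(P\chi_a)$. The map $N_R$ is given by a Markov kernel of cost at most $C\sigma$, so $\sigma':=\sup|c_3-c_2|\le C\lambda\sigma$. The map also contracts total variation, so the influence function of $c_3$ is bounded by $C\lambda$ for every $\sigma$.

Fix $R$ and $\zeta\in(0,1)$, and form a Markov chain $X\to X'\to Y$. Here $X\sim P$, the first step is the kernel of $N_R$, and the law $Q$ of $Y$ and the coupling $(X',Y)$ attain $c_2(N_RP)$ within $\zeta$. Put $\xi'(X')=E\{\xi(X)\mid X'\}$. Reweighting by $1\pm s\xi'(X')$ couples $N_R((1\pm s\xi)P)$ with $(1\pm s\tilde\xi)Q$, and the two costs average to the original one. Hence
\[
\Delta_s(c_2\circ N_R)(P,\xi)\le\Delta_sc_1(Q,\tilde\xi)+2\zeta .
\]
The cost of $(X,Y)$ is at most $\tau=C\sigma+(\sup c_1-\inf c_1+1)/\lambda$. Apply (\ref{eq:transfer}), let $\zeta\to0$, average over $R$, and let $s\to0$. This gives $\Lambda_P(D_\theta+c_3)\le v_0+C\tau^{1/2}$. Fix $\lambda$ so that this is at most $(v_0+v_1)/2$ for all small $\sigma$.

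\emph{Step 3: restoring equality near the model.} By the Stone--Weierstrass theorem, some polynomial in finitely many integrals $P\psi_i$ is negative on $\mathscr F_0$ and positive outside $\mathscr U$. Composing it with a suitable function and scaling, we obtain a smooth $\rho\ge0$ that vanishes on $\mathscr F_0$, is positive outside $\mathscr U$, and has $\Lambda_P(\rho)\le(v_1-v_0)/2$. Choose $\gamma>0$ with $\mathscr U_0=\{\rho\le2\gamma\}\subset\mathscr U$, and put
\[
h=c_3+\rho-c_0 .
\]
Then $h\ge\rho-\sigma'$ everywhere, and $h\le\sigma'$ on $\mathscr F_0$. On $\mathscr U$ we have $|h'_P|\le L$ and $\Lambda_P(h)\le L$, for a constant $L$ free of $\sigma$.

Choose $s_0\in(0,1/(2L)]$, also free of $\sigma$, such that $(1-sh'_P)P\in\mathscr U$ for $P\in\mathscr U_0$ and $0\le s\le s_0$. Taylor's formula along this path gives
\[
-\sigma'\le h(P)-s_0P(h'_P)^2+Ls_0^2P(h'_P)^2.
\]
Therefore $P(h'_P)^2\le2\{h(P)+\sigma'\}/s_0$ on $\mathscr U_0$.

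Since $\int_0dt/t$ diverges, there are $\gamma_1\in(0,\gamma/2)$ and a smooth convex function $\beta$ with
\[
\beta=0\mbox{ on }(-\infty,\gamma_1],\qquad\beta'=1\mbox{ on }[\gamma/2,\infty),\qquad t\beta''(t)\le s_0(v-v_1)/4 .
\]
Only now fix $\sigma$, so that $\sigma'<\gamma_1$. Put $c=c_0+\beta(h)$ and $\mathscr V=\{h<\gamma_1\}$. Since $\{h\le\gamma\}\subset\mathscr U_0$, parts (ii) and (iii) hold.

Where $h>\gamma/2$, the function $c$ equals $c_3+\rho$ minus a constant, so it is smooth and satisfies (i). Where $h<\gamma$, it is smooth because $c_0$ is, and
\[
\Lambda_P(D_\theta+c)\le\{1-\beta'(h)\}\Lambda_P(D_\theta+c_0)+\beta'(h)\Lambda_P(D_\theta+c_3+\rho)+\beta''(h)P(h'_P)^2 .
\]
The first two terms total at most $v_1$. The last vanishes unless $h\ge\gamma_1>\sigma'$, and then it is at most $4h\beta''(h)/s_0\le v-v_1$. $\Box$

\begin{lemma}\label{lem:fib}
Let $\mathscr U_1$ be compact, with $\mathscr F_0\subset\mathscr U_1\subset\mathscr U$. There are measures $m_y$, $y\in\mathbb R^d$, of bounded total mass and weakly continuous in $y$, such that $m_y$ is carried by $\{Q\in\mathscr U:T(Q)=y\}$, the measures $\int m_y\,dy$ and $\mathscr D_\alpha$ agree on $\mathscr U_1$, and $F_\theta$ lies in the support of $m_\theta$ for $\theta\in\Theta_0$.
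\end{lemma}

{\sc Proof.} Fix $Q_0\in\mathscr U_1$. Put $\psi=T'_{Q_0}$ and $\tau_tQ=e^{t^T\psi}Q/Qe^{t^T\psi}$ for $t\in\mathbb R^d$. The Dirichlet process is quasi-invariant under these maps \citep[cf.][]{TVY01}: for continuous $\varphi$,
\[
\int\varphi\,d\mathscr D_\alpha=\int\varphi(\tau_tQ)\,j_t(Q)\,\mathscr D_\alpha(dQ),\qquad j_t(Q)=e^{t^T\alpha\psi}(Qe^{t^T\psi})^{-|\alpha|}.
\]
For simple $\psi$ this is a change of variables in the Dirichlet density, and the general case follows by uniform approximation.

The Jacobian of $t\mapsto T(\tau_tQ)$ is continuous in $(t,Q)$, and at $(0,Q_0)$ it is the positive definite matrix $Q_0\psi\psi^T$. So this map is a diffeomorphism from a fixed open ball about $0$ onto its image, for all $Q$ in an open neighborhood $O'$ of $Q_0$, and its Jacobian determinant is bounded away from zero. Choose a continuous probability density $\chi$ with compact support in that ball and $\chi(0)>0$, and a neighborhood $O$ of $Q_0$. Take both so small that $\tau_{-t}O\subset O'$ for $t$ in the support of $\chi$. If $e\ge0$ is continuous and supported in $O$, then
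\[
\int\varphi e\,d\mathscr D_\alpha=\int_{O'}\int\chi(t)\,(\varphi e)(\tau_tQ)\,j_t(Q)\,dt\,\mathscr D_\alpha(dQ).
\]
Substitute $y=T(\tau_tQ)$. The right side becomes $\iint\varphi\,dm^e_y\,dy$, with $m^e_y$ carried by $\{T=y\}$. The new integrand, extended by zero outside the image of the ball, is bounded and continuous in $(y,Q)\in\mathbb R^d\times O'$. Hence $m^e_y$ has bounded mass and is weakly continuous.

If $e(F_\theta)>0$ and $Q$ is near $F_\theta$, then the solution $t$ of $T(\tau_tQ)=\theta$ is near $0$. As $\mathscr D_\alpha$ has full support, $F_\theta$ lies in the support of $m^e_\theta$. Summing $m^e_y$ over a finite partition of unity on $\mathscr U_1$ completes the proof. $\Box$

\end{document}
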